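# Matrix Regret Meets Vector Regret: A Free Lunch for Every Unitarily Invariant Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matrix versions of online algorithms keep turning out to have the regret of the vector algorithms they generalize, and each case has needed its own proof. We show that this is a general law. Suppose decisions and gradients are $m\times n$ matrices bounded in arbitrary unitarily invariant norms. Then at every horizon the minimax regret is within a universal constant of that of the vector problem in $\min\{m,n\}$ dimensions. Self-tuning guarantees transfer as well, when the gradient constraints are revealed one round at a time. The proof rests on a comparison theorem: every dyadic matrix martingale is dominated, in all unitarily invariant norms at once, by a vector martingale whose steps are entrywise at most the singular values of the matrix steps. We also give an explicit map from symmetric regularizers to spectral ones. It does not increase the diameter, and it loses a factor of at most $63$ in strong convexity.

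## 1 Introduction

Most online algorithms for matrices are obtained by applying a vector update to the spectrum. Matrix exponentiated gradient comes from the entropy (Tsuda et al., 2005; Arora and Kale, 2007). The Schatten-norm algorithms come from the $p$-norms (Kakade et al., 2012). The spectral hypentropy update of Ghai et al. (2019) comes from a regularizer that interpolates between additive and multiplicative updates. The matrix problem has far more parameters, and its gradients need not commute. Yet in each case the regret bound is essentially the one for vectors. Warmuth (2007) called this a *free matrix lunch* and asked when it is available.

The known proofs depend on the regularizer at hand. They use the Golden–Thompson inequality, the uniform convexity of Schatten classes, or a divided-difference estimate for a particular scalar function. The general-purpose tool is the noncommutative Khintchine inequality, which can cost the square root of a logarithm of the dimension. In many of these problems, such a factor is the entire dependence on the dimension.

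We prove that, for convex losses with bounded gradients, the lunch is free for all unitarily invariant norms:
$$\mathcal V^{\rm vec}_T\ \le\ \mathcal V^{\rm mat}_T\ \le\ C\,\mathcal V^{\rm vec}_T .$$
Here $\mathcal V_T$ is the minimax regret. The constant $C$ does not depend on the norms, the dimensions or the horizon. The norms on decisions and gradients need not be dual to each other, and the gradient norm may change in every round.

The proof turns any matrix adversary into a vector adversary. We replace the spectrum by a random cloud of scalar particles, which move as martingales driven by the same coin flips as the matrix. We then let only $\min\{m,n\}$ particles move in each round, and finally fit the cloud into $\min\{m,n\}$ coordinates.

This argument obtains its learner from the minimax theorem, so we complement it with an explicit construction. Averaging the conjugate of a vector regularizer over random rescalings of the coordinates always gives a good spectral regularizer. The resulting algorithm uses one singular value decomposition per round. Started from an optimal vector regularizer, it attains the optimal coefficient of $\sqrt T$ up to a universal constant.

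**Related work.** Further cases of the free lunch are known for online PCA (Nie et al., 2016) and for the matrix entropic loss (Koolen et al., 2011). Strong convexity and smoothness have been transferred to matrices for Schatten norms (Ball et al., 1994) and for suitable trace functions (Juditsky and Nemirovski, 2008). The closest general results that we know are those of Garling and Tomczak-Jaegermann (1983) and Tomczak-Jaegermann (1984). They pass uniform convexity and smoothness from a symmetric sequence space to its unitary ideal under $p$-convexity and $q$-concavity assumptions. They concern a single norm and its dual, and do not compare games at a fixed horizon.

The link between regret and martingales is due to Rakhlin et al. (2010), and to Foster et al. (2015) for adaptive bounds. Srebro et al. (2011) and Gatmiry et al. (2024) show that near-optimal regularizers always exist, without relating the matrix and vector problems.

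Our main external tool is the tracial joint spectral measure of Heinävaara (2025), which he used to embed two-dimensional subspaces of Schatten classes in $L_p$. Poisson constructions are a familiar device in symmetric spaces (Astashkin and Sukochev, 2005). Carmon et al. (2019) average a spectral potential over random weights for a different purpose, namely to analyze a sketch.

**Organization of paper.** Sec. 2 defines the two games. Sec. 3 proves the comparison theorem for martingales, and Sec. 4 derives the main result, Theorem 4. Sec. 5, which can be read independently, constructs the spectral regularizer. The standard passage from martingale inequalities to learners is given in App. A.

## 2 Problem Setting

**Notation.** Matrices are real and of size $m\times n$ with $m\ge n$, and $\langle G,W\rangle=\mathrm{Tr}(G^\top W)$. The vector $\sigma(W)\in\mathbb R^n$ lists the singular values in nonincreasing order. For a vector $y$ of length at least $n$, the vector $y^\downarrow\in\mathbb R^n$ lists its $n$ largest magnitudes in nonincreasing order. We write $\mathbf 1$ for the all-ones vector in $\mathbb R^n$.

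A function on $\mathbb R^n$ is *symmetric* if it is invariant under permutations and sign changes of the coordinates. A *symmetric set* is a nonempty compact convex set with the same invariance. For such a set, $\mathcal K^{\rm mat}=\{W:\sigma(W)\in\mathcal K\}$. A symmetric norm is applied to a matrix through its singular values, and every unitarily invariant norm arises this way.

We use the following standard facts about a closed convex symmetric function $f$ (see Lewis, 1995).

- $f$ is nondecreasing in each $|x_i|$, and $f(\mathrm{diag}\,W)\le f(\sigma(W))$.
- $f\circ\sigma$ is convex, with conjugate $f^*\circ\sigma$.
- If $f$ is differentiable, so is $f\circ\sigma$.

**Online convex optimization.** Fix the unit ball $\mathcal K$ of a symmetric norm, and let $h(g)=\max_{w\in\mathcal K}\langle w,g\rangle$ be the dual norm. Round $t=1,\dots,T$ of the *vector game* has three steps.

1. The adversary announces a symmetric set $\mathcal L_t$.
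2. The learner picks $w_t\in\mathcal K$.
3. The adversary reveals a convex loss with a subgradient $g_t\in\mathcal L_t$ at $w_t$.

Linear losses are the worst case, and randomization does not help against them. We therefore consider deterministic learners and
$$\mathrm{Regret}_T=\sum_t\langle g_t,w_t\rangle+h\Big(\sum_t g_t\Big).$$
The *matrix game* is the same, with $\mathcal K^{\rm mat}$ and $\mathcal L_t^{\rm mat}$.

A *bound* is a function $B(\mathcal L_1,\dots,\mathcal L_T)\in[0,\infty]$ that is nondecreasing under inclusion in each argument. It is *achievable* if some learner always has regret at most $B$ of the announced sets. This covers self-tuning guarantees, since future sets are unknown to the learner. In the classical setting all the sets are fixed and known in advance. There we write $\mathcal V_T^{\rm vec}$ and $\mathcal V_T^{\rm mat}$ for the minimax regrets.

## 3 Comparing Matrix and Vector Martingales

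A *node* is a string of fewer than $T$ signs, and a *leaf* is a string of $T$ signs. A *matrix tree* assigns a matrix $G_v$ to each node $v$. Its sums are
$$S_{(\varepsilon_1,\dots,\varepsilon_t)}=\sum_{s\le t}\varepsilon_s\,G_{(\varepsilon_1,\dots,\varepsilon_{s-1})}.$$
Under uniformly random signs, the sums form a dyadic martingale. A *vector tree* $(b_v)$ and its sums $(y_v)$ are defined in the same way. The goal of this section is the following theorem.

**Theorem 1 (Comparison).** *For every matrix tree $(G_v)$ there is a random vector tree $(b_v)$ in $\mathbb R^N$, $N=n2^T$, with the following properties.*

1. *Each $b_v$ has at most $n$ nonzero entries, and $b_v^\downarrow\le\sigma(G_v)$ entrywise.*
2. *For every leaf $\varepsilon$ and every symmetric convex $\psi:\mathbb R^n\to\mathbb R$ with $\psi(0)=0$,*
$$\psi\big(\sigma(S_\varepsilon)/10\big)\le\big(\mathbb E\,\psi(y_\varepsilon^\downarrow)^2\big)^{1/2}.$$

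The expectation is over the random tree only, and the leaf is fixed.

### 3.1 A Scalar Model of a Matrix Tree

Let $\kappa$ be the measure $\frac{1-s}{s}\,ds$ on $(0,1)$. Direct integration gives
$$\int s\,d\kappa=\frac12,\qquad \int s^2\,d\kappa=\frac16,\qquad p(s):=e^{-\kappa([s,1))}=s\,e^{1-s}.\tag{1}$$
We use the main theorem of Heinävaara (2025) in the following form.

**Theorem 2 (Heinävaara).** *For Hermitian matrices $A,A'$ of the same size there is a positive measure $\mu_{A,A'}$ on $\mathbb R^2$ with the following property. For all real $a,a'$ and every bounded Borel function $f$ that vanishes near $0$,*
$$\int f(ax+a'c)\,d\mu_{A,A'}(x,c)=\sum_{\lambda}\int f(s\lambda)\,d\kappa(s),$$
*where $\lambda$ runs over the eigenvalues of $aA+a'A'$, with multiplicity.*

This theorem handles only two matrices at a time. That suffices here, because a martingale step involves only the current sum and the current increment.

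**Lemma 3.** *For every matrix tree there is a $\sigma$-finite measure space $(\Omega,\Lambda)$ whose points carry scalar trees $(c_v)$, with sums $(x_v)$, and marks as follows.*

1. *For each node $v$, points with $c_v\ne0$ carry marks $j_v\le\mathrm{rank}\,G_v$ and $s_v\in(0,1)$, with $|c_v|=s_v\,\sigma_{j_v}(G_v)$. For each $j\le\mathrm{rank}\,G_v$, the image under $s_v$ of $\Lambda$ restricted to $\{c_v\ne0,\ j_v=j\}$ is $\kappa$.*
2. *For each leaf $\varepsilon$, points with $x_\varepsilon\neq0$ carry marks $i_\varepsilon\le\mathrm{rank}\,S_\varepsilon$ and $r_\varepsilon\in(0,1)$, with $|x_\varepsilon|=r_\varepsilon\,\sigma_{i_\varepsilon}(S_\varepsilon)$. For each $i\le\mathrm{rank}\,S_\varepsilon$, the image under $r_\varepsilon$ of $\Lambda$ restricted to $\{x_\varepsilon\ne0,\ i_\varepsilon=i\}$ is $\kappa$.*

*Proof.* For a matrix $H$, define a measure $\nu_H$ on $\mathbb R\setminus\{0\}$ by
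$$\int f\,d\nu_H=\frac12\sum_{j\le \mathrm{rank}\,H}\int\big[f(s\sigma_j(H))+f(-s\sigma_j(H))\big]\,d\kappa(s).$$
The symmetrization $\hat H=\begin{pmatrix}0&H\\H^\top&0\end{pmatrix}$ is linear in $H$, and its nonzero eigenvalues are the numbers $\pm\sigma_j(H)$ with $j\le\mathrm{rank}\,H$. Let $\mu_v$ be $\frac12\mu_{\hat S_v,\hat G_v}$ with the origin removed. By Theorem 2, the images of $\mu_v$ under $x$, $c$ and $x\pm c$ equal $\nu_{S_v}$, $\nu_{G_v}$ and $\nu_{S_v\pm G_v}$ away from zero. In particular, $\mu_v$ is $\sigma$-finite.

We glue these measures one node at a time, parents before children, starting from the zero measure. The invariant is that, for every processed node $v$, the pair $(x_v,c_v)$ has image $\mu_v$ away from the origin.

Let $v$ be the next node. By the invariant at its parent, $x_v$ has image $\nu_{S_v}$ away from zero. At the root this holds because $S_v=0$. Define $c_v$ as follows.

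- Where $x_v\neq0$, draw $c_v$ from the conditional law of $c$ given $x=x_v$ under $\mu_v$.
- Where $x_v=0$, put $c_v=0$.
- Add new points whose steps vanish at all previously processed nodes, with $c_v$ distributed according to $\mu_v$ restricted to $\{x=0\}$.

The invariant now holds at $v$. At earlier nodes the new points lie at the origin, so it still holds there.

At the end, $c_v$ and $x_\varepsilon$ have images $\nu_{G_v}$ and $\nu_{S_\varepsilon}$ away from zero. Each of these measures is a sum of components indexed by the nonzero singular values. Draw the index with probability proportional to the density of its component at the observed value. The second mark is then determined, and it has the stated distribution. ∎

### 3.2 Proof of the Comparison Theorem

Let $\Pi$ be a Poisson process on $\Omega$ with intensity $\Lambda$, and call its points *particles*. We use the Mecke formula (Last and Penrose, 2017, Thm. 4.1):
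$$\mathbb E\sum_{\omega\in\Pi}f(\omega,\Pi\setminus\{\omega\})=\int\mathbb E f(\omega,\Pi)\,d\Lambda(\omega).$$
It holds for nonnegative $f$, and hence whenever the right side converges absolutely.

*Proof of Theorem 1.* Say that a particle $\omega$ with $c_v(\omega)\ne0$ *leads* at $v$ if no other particle has the same mark $j_v$ and a mark $s_v$ at least as large. Define
$$b_v(\omega)=\begin{cases}c_v(\omega)/p(s_v(\omega))&\text{if $\omega$ leads at $v$,}\\0&\text{otherwise.}\end{cases}$$
For each $j$, at most one particle leads. By (1), its step has magnitude $e^{s_v-1}\sigma_j(G_v)\le\sigma_j(G_v)$. At most $N$ particles lead anywhere in the tree, and we take them as the coordinates. This proves property 1.

Next we show that this thinning is unbiased. An independent Poisson process contains no rival of a given $\omega$ with probability exactly $p(s_v(\omega))$. Also $\int|c_v|\,d\Lambda<\infty$ by (1). The Mecke formula therefore gives, for every bounded measurable $u:\Omega\to\mathbb R$,
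$$\mathbb E\sum_{\omega\in\Pi}u(\omega)\,b_v(\omega)=\int u\,c_v\,d\Lambda.\tag{2}$$

Fix a leaf $\varepsilon$ and omit it from the subscripts. Let $w_1\ge\dots\ge w_n\ge0$, and put $w_k=0$ for $k>n$. Take $u=\mathrm{sign}(x)\,r\,w_{i}$ where $x\ne0$, and $u=0$ elsewhere. Sum (2) along the path to the leaf, with its signs. By Lemma 3 and (1),
$$\mathbb E\sum_{\omega\in\Pi}u(\omega)\,y(\omega)=\int u\,x\,d\Lambda=\frac16\langle w,\sigma(S)\rangle.\tag{3}$$

We now compare the sequence $(u(\omega))_{\omega\in\Pi}$ with $w$. For $i\le\mathrm{rank}\,S$, let $Z_i$ be the sum of the marks $r$ over the particles with index $i$. These variables are i.i.d., with mean $1/2$ and variance $1/6$. Extend them to an i.i.d. sequence $Z_1,\dots,Z_n$, and set
$$Q=\max\Big\{1,\ \max_{k\le n}\frac{Z_1+\dots+Z_k}{k}\Big\}.$$
The averages form a reverse martingale, so Doob's inequality gives $\mathbb EQ^2\le1+4\,\mathbb EZ_1^2=8/3$.

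Since $r\le 1$, we have $(rw_i-w_k)_+\le r(w_i-w_k)_+$. Hence for every $k\ge1$, the sum of the $k$ largest values of $|u(\omega)|$ is at most
$$kw_k+\sum_{\omega}(|u(\omega)|-w_k)_+\ \le\ kw_k+\sum_{i\le\min\{k,n\}}(w_i-w_k)Z_i\ \le\ Q\sum_{i\le k}w_i .$$
The last step is summation by parts, using that $w_i-w_k$ is nonnegative and nonincreasing for $i\le k$. The rearrangement inequality and a second summation by parts give
$$\sum_\omega u(\omega)\,y(\omega)\le Q\,\langle w,y^\downarrow\rangle .$$
Combining this with (3) and Cauchy–Schwarz,
$$\langle w,\sigma(S)\rangle\le6\sqrt{8/3}\ \big(\mathbb E\langle w,y^\downarrow\rangle^2\big)^{1/2}\le10\,\big(\mathbb E\langle w,y^\downarrow\rangle^2\big)^{1/2}.\tag{4}$$

Finally, choose $w$ with $\psi(\sigma(S)/10)=\langle w,\sigma(S)\rangle/10-\psi^*(w)$. By symmetry we may take $w=w^\downarrow$. We have $\psi^*(w)\ge0$ and $0\le\langle w,y^\downarrow\rangle\le\psi(y^\downarrow)+\psi^*(w)$. Property 2 follows from (4) and the triangle inequality in $L^2$. ∎

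## 4 The Free Matrix Lunch

We now state the main result.

**Theorem 4 (Free Matrix Lunch).** *Let $\mathcal K$ be the unit ball of any symmetric norm, let $m\ge n$ and $T$ be arbitrary, and let $B$ be a bound. Put $C=2560$.*

- *If $B$ is achievable in the vector game, then $CB$ is achievable in the matrix game.*
- *If $B$ is achievable in the matrix game, then it is achievable in the vector game.*

*In particular, for all fixed symmetric sets $\mathcal L_1,\dots,\mathcal L_T$,*
$$\mathcal V_T^{\rm vec}\le\mathcal V_T^{\rm mat}\le C\,\mathcal V_T^{\rm vec}.$$

The tree from Theorem 1 is not yet a legal vector adversary, because it uses $N$ coordinates. We first show that the extra coordinates gain only a constant factor.

### 4.1 Reducing to $n$ Coordinates

Assume that $B$ is achievable in the vector game. Let an adversary announce predictable sets for which $B\le V$ always holds, and play martingale differences $g_t\in\mathcal L_t$. The learner's expected loss is zero, so
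$$\mathbb E\,h\Big(\sum_tg_t\Big)\le V.\tag{5}$$

Extend $h$ to $\mathbb R^N$ by $h(y)=h(y^\downarrow)$. This is a norm, since it is the maximum of $\langle u,y\rangle$ over $n$-sparse $u$ with $u^\downarrow\in\mathcal K$.

**Definition 5.** A *labeling* of a tree assigns to each node $v$ a symmetric set $\mathcal L_v$. The set must contain $\sigma(G_v)$ in the case of a matrix tree, and $b_v^\downarrow$ in the case of a vector tree with $n$-sparse steps. The tree is *$V$-admissible* if it has a labeling with $B\le V$ along every path.

Since $B$ is monotone, the subtree below any node is again $V$-admissible once the earlier rounds are padded with zeros.

**Lemma 6.** *Let $V>0$. Every $V$-admissible vector tree in $\mathbb R^N$ satisfies $\mathbb E_\varepsilon\, h(y_\varepsilon)\le6V$.*

*Proof.* Write $b_t$ for the step in round $t$ and $y_t$ for the sum after it. Let $\theta=2V/h(\mathbf 1)$. We claim that on every path
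$$\sum_t\sum_k\min\{b_{t,k}^2/\theta^2,\,1\}\le n.\tag{6}$$

Suppose this fails on some path. Then equality holds on that path with some $\theta'>\theta$ in place of $\theta$. Let an adversary announce the labels of this path. In round $t$ it plays $b_t^\downarrow$ with an independent uniform sign and an independent uniform cyclic shift.

Each coordinate of the total is distributed as $X=\sum_t\xi_tY_t$. Here the $\xi_t$ are random signs, $Y_t$ is a uniformly chosen entry of $b_t^\downarrow$, and all are independent. The truncated sum $X'=\sum_t\xi_t\min\{Y_t,\theta'\}$ satisfies $\mathbb EX'^2=\theta'^2$ and $\mathbb EX'^4\le4\theta'^4$. By the contraction principle and Hölder's inequality,
$$\mathbb E|X|\ge\mathbb E|X'|\ge\frac{(\mathbb EX'^2)^{3/2}}{(\mathbb EX'^4)^{1/2}}\ge\frac{\theta'}2 .$$
Apply Jensen's inequality to the vector of magnitudes of the total. Then (5) gives $V\ge\theta'h(\mathbf 1)/2>V$, a contradiction. This proves (6).

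Say that coordinate $k$ *wakes* in the first round $\tau_k$ in which $|y_{t-1,k}|>\theta$ or $|b_{t,k}|>\theta$. Put $\tau_k=T+1$ if there is no such round. Whether a coordinate wakes in round $t$ is known before $\varepsilon_t$ is drawn. Let $z_k=y_{\tau_k-1,k}$. Then $|z_k|\le2\theta$, so
$$h(z)\le2\theta\,h(\mathbf 1)=4V.$$

The number $A$ of coordinates that wake satisfies
$$A\le\sum_k\frac{z_k^2}{\theta^2}+\#\{(t,k):|b_{t,k}|>\theta\}.$$
We have $\mathbb Ez_k^2=\mathbb E\sum_{t<\tau_k}b_{t,k}^2$, and every step in this sum has magnitude at most $\theta$. Thus $\mathbb EA\le n$ by (6).

Group the waking coordinates into batches of $n$, in order of waking, with ties broken by index. A coordinate receives its place in its batch when it wakes. From then on, record its steps in that place. Each batch then defines a martingale in $\mathbb R^n$. Its steps arise from $b_t$ by deleting and permuting entries, so they lie in the labels.

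Condition on the node at which a batch opens. By (5), the expected norm of the batch's total is at most $V$. The batches together make up $y_T-z$, so
$$\mathbb E\,h(y_T-z)\le V\,\mathbb E\lceil A/n\rceil\le2V.$$
Adding the bound on $h(z)$ completes the proof. ∎

The next lemma is the usual John–Nirenberg argument.

**Lemma 7.** *Under the assumptions of Lemma 6, $\big(\mathbb E_\varepsilon\, h(y_\varepsilon)^2\big)^{1/2}\le32V$.*

*Proof.* Applying (5) to a single step gives $h(b_t)\le V$. Let $t_0=0$, and let $t_r$ be the first $t>t_{r-1}$ with $h(y_t-y_{t_{r-1}})\ge12V$, if there is one. Apply Lemma 6 and Doob's maximal inequality to the subtree reached at time $t_{r-1}$. They show that $t_r$ exists with conditional probability at most $1/2$.

The number $J$ of times $t_1,t_2,\dots$ that exist therefore satisfies $\Pr(J\ge r)\le2^{-r}$. Moreover $h(y_T)\le13V(J+1)$, and
$$\mathbb E(J+1)^2\le\sum_{r\ge0}(2r+1)2^{-r}=6 .$$
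The claim follows since $13\sqrt6<32$. ∎

### 4.2 Proof of the Main Theorem

*Proof of Theorem 4.* Suppose $B$ is achievable in the vector game. Consider first a $V$-admissible matrix tree. By property 1, every realization of the vector tree in Theorem 1 is $V$-admissible with the same labels. Apply property 2 with $\psi=h$, then Jensen's inequality, and then Lemma 7 to each realization:
$$\mathbb E_\varepsilon\,h(S_\varepsilon)\le10\,\big(\mathbb E\,\mathbb E_\varepsilon\,h(y_\varepsilon)^2\big)^{1/2}\le320\,V.\tag{7}$$

Now take any labeled matrix tree. Along a path, let
$$B_t=B(\mathcal L_1,\dots,\mathcal L_t,\{0\},\dots,\{0\}).$$
This sequence is nondecreasing, and $B_t$ is known before $\varepsilon_t$ is drawn. We bound $\mathbb E\,h(S_\varepsilon)$ in terms of $\mathbb EB_T$, which we may assume finite. If $B_t=0$, then (5) forces the step in round $t$ to vanish.

For $r\in\mathbb Z$, call the rounds with $2^{r-1}<B_t\le2^r$ *phase $r$*. Condition on the node at which this phase begins, and replace the steps and labels outside the phase by zero. The resulting tree is $2^r$-admissible. The phase occurs only if $B_T>2^{r-1}$. By (7) and the triangle inequality,
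$$\mathbb E\,h(S_\varepsilon)\le320\sum_{r\in\mathbb Z}2^r\Pr(B_T>2^{r-1})\le1280\,\mathbb EB_T .$$
Lemma 14 in App. A now shows that $2560B$ is achievable in the matrix game.

For the converse, feed a matrix learner the diagonal matrices with entries $g_t$, and play $\mathrm{diag}\,W_t\in\mathcal K$. The two regrets coincide.

For fixed sets, the lower bound on $\mathcal V_T^{\rm mat}$ follows from the same reduction. For the upper bound, take any $V>\mathcal V_T^{\rm vec}$. Let $B=V$ when each announced set is contained in the corresponding fixed set, and $B=\infty$ otherwise. This bound is achievable in the vector game, so $\mathcal V_T^{\rm mat}\le CV$. ∎

## 5 Lifted Regularizers

The usual way to make a spectral regularizer from a symmetric one $R$ is to take $R\circ\sigma$. We modify this recipe by one averaging step, after which a single analysis covers every $R$.

**Definition 8.** Let $R:\mathbb R^n\to(-\infty,\infty]$ be symmetric, proper, closed and strongly convex. Let $\rho_1,\dots,\rho_n$ be squares of independent uniform variables on $[0,1]$. Define
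$$\Psi(x)=\mathbb E\,R^*(3\rho_1x_1,\dots,3\rho_nx_n),\qquad R^\sharp(W)=\Psi^*(\sigma(W)).$$

**Theorem 9.** *For every $W$,*
$$R(\sigma(W)/3)\le R^\sharp(W)\le R(\sigma(W)).$$
*If $R$ is $\alpha$-strongly convex with respect to a symmetric norm $\|\cdot\|$, then $R^\sharp$ is $(\alpha/63)$-strongly convex with respect to the corresponding matrix norm.*

The construction does not depend on the norm. As in Kakade et al. (2012) and Ghai et al. (2019), we prove strong convexity by showing that the conjugate is smooth.

### 5.1 Smoothness of the Averaged Potential

In the next two lemmas, $\Phi$ is symmetric, convex and twice continuously differentiable, with $\nabla^2\Phi(x)[g,g]\le\|g\|_*^2$ for all $x$ and $g$. Let $f(x)=\mathbb E\,\Phi(\rho\circ x)$, where $\circ$ is the entrywise product. Subscripts on $\Phi$ and $f$ denote partial derivatives.

The first lemma shows the purpose of averaging: a single vector controls all divided differences of $\nabla f$.

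**Lemma 10.** *Let $\lambda_1>\dots>\lambda_n>0$ and $d_i=\mathbb E\,\Phi_{ii}(\rho\circ\lambda)$. Then $\sum_id_ig_i^2\le\|g\|_*^2$ for all $g$. Moreover, for every $i$ and every $j>i$,*
$$\frac{f_i(\lambda)}{\lambda_i}\le2d_i,\qquad\frac{f_i(\lambda)\pm f_j(\lambda)}{\lambda_i\pm\lambda_j}\le3(d_i+d_j).$$

*Proof.* Averaging the Hessian bound over sign changes of $g$ gives $\sum_i\Phi_{ii}(x)g_i^2\le\|g\|_*^2$. Taking the expectation at $x=\rho\circ\lambda$ proves the first claim.

Let $x(s)$ be $\lambda$ with coordinate $i$ replaced by $s\in(0,\lambda_i]$. The variable $\rho_is$ has density $1/(2\sqrt{sz})$ at $z\in(0,s)$. This is at most $\sqrt{\lambda_i/s}$ times the density of $\rho_i\lambda_i$. Since $\Phi_{kk}\ge0$, it follows that
$$\mathbb E\,\Phi_{kk}(\rho\circ x(s))\le\sqrt{\lambda_i/s}\;d_k\quad\text{for every }k.\tag{8}$$
We also have $\int_a^{\lambda_i}\sqrt{\lambda_i/s}\,ds\le2(\lambda_i-a)$ for $0\le a\le\lambda_i$.

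By symmetry, $f_i(x(s))$ vanishes at $s=0$. By (8), its derivative in $s$ is at most $\sqrt{\lambda_i/s}\,d_i$. Integrating gives $f_i(\lambda)\le2\lambda_id_i$. This also yields the bound with the plus sign.

The difference $(f_i-f_j)(x(s))$ vanishes at $s=\lambda_j$, again by symmetry. Convexity gives $|\Phi_{ij}|\le(\Phi_{ii}+\Phi_{jj})/2$. The derivative of the difference therefore satisfies
$$\mathbb E\big[(\rho_i^2\Phi_{ii}-\rho_i\rho_j\Phi_{ij})(\rho\circ x(s))\big]\le\sqrt{\lambda_i/s}\,\Big(\frac32d_i+\frac12d_j\Big).$$
Integrating from $\lambda_j$ to $\lambda_i$ gives the bound with the minus sign. ∎

**Lemma 11.** *The function $F=f\circ\sigma$ is $7$-smooth with respect to $\|\cdot\|_*$.*

*Proof.* First let $S$ have distinct positive singular values $\lambda$. By orthogonal invariance, take $S$ diagonal. Apply second-order perturbation theory for simple eigenvalues to $\hat S+s\hat H$. At $s=0$, the $i$-th singular value of $S+sH$ has first derivative $H_{ii}$ and second derivative
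$$\sum_{j\le n,\,j\ne i}\left[\frac{(H_{ij}+H_{ji})^2}{2(\lambda_i-\lambda_j)}+\frac{(H_{ij}-H_{ji})^2}{2(\lambda_i+\lambda_j)}\right]+\sum_{l>n}\frac{H_{li}^2}{\lambda_i}.$$
By the chain rule,
$$\begin{aligned}\nabla^2F(S)[H,H]={}&\nabla^2f(\lambda)[\mathrm{diag}\,H,\mathrm{diag}\,H]+\sum_{i\le n<l}\frac{f_i}{\lambda_i}H_{li}^2\\&+\sum_{i<j\le n}\left[\frac{f_i-f_j}{\lambda_i-\lambda_j}\,\frac{(H_{ij}+H_{ji})^2}2+\frac{f_i+f_j}{\lambda_i+\lambda_j}\,\frac{(H_{ij}-H_{ji})^2}2\right].\end{aligned}$$

The first term is at most $\mathbb E\|\rho\circ\mathrm{diag}\,H\|_*^2\le\|H\|_*^2$. By Lemma 10 and von Neumann's trace inequality, the other terms total at most
$$3\sum_{i\le n}d_i\big[(HH^\top)_{ii}+(H^\top H)_{ii}\big]\le6\sum_{i}d_i^\downarrow\,\sigma_i(H)^2\le6\|H\|_*^2 .$$

On a line through such an $S$, all but finitely many points have distinct positive singular values. Since $F$ is continuously differentiable, the function
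$$s\mapsto F(S+sH)-\tfrac72s^2\|H\|_*^2$$
is concave. Such matrices $S$ are dense, so this function is concave for every $S$. This is the claimed smoothness. ∎

*Proof of Theorem 9.* We have $\mathbb E[3\rho_i]=1$ and $0\le\rho_i\le1$. Jensen's inequality and monotonicity give $R^*(x)\le\Psi(x)\le R^*(3x)$. Taking conjugates proves the first claim.

The function $\Phi(x)=\frac\alpha9R^*(3x)$ is $1$-smooth with respect to $\|\cdot\|_*$. Its convolutions with isotropic Gaussians satisfy the assumptions of Lemma 11. They converge to $\Phi$ uniformly as the variance tends to zero, and the concavity in that lemma passes to the limit. Hence $\Psi\circ\sigma$ is $(63/\alpha)$-smooth, and its conjugate $R^\sharp$ is $(\alpha/63)$-strongly convex. ∎

### 5.2 The Lifted Update

> **Algorithm 1: Lifted Update**
>
> **Input:** step size $\eta>0$, symmetric ball $\mathcal K$, symmetric regularizer $R$.
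>
> Initialize $S=0$. For $t=1,\dots,T$:
> 1. Compute a singular value decomposition $-\eta S=U\,\mathrm{diag}(\lambda)\,V^\top$.
> 2. Solve the $n$-dimensional problem $w=\arg\max_{u\in\mathcal K}\ \langle\lambda,u\rangle-\Psi^*(u)$.
> 3. Predict $W_t=U\,\mathrm{diag}(w)\,V^\top$, receive a subgradient $G_t$, and add it to $S$.

**Theorem 12.** *Let $R$ be $\alpha$-strongly convex with respect to a symmetric norm $\|\cdot\|$, with $R-R(0)\le D$ on $\mathcal K$. Suppose $\|G_t\|_*\le1$ for all $t$. With $\eta=\sqrt{2\alpha D/(63T)}$, Algorithm 1 has*
$$\mathrm{Regret}_T\le\sqrt{126\,DT/\alpha}.$$

*Proof.* By Theorem 9, $R^\sharp$ takes values in $[R(0),R(0)+D]$ on $\mathcal K^{\rm mat}$. Let $P$ be the conjugate of its restriction to $\mathcal K^{\rm mat}$. Then $P$ is $(63/\alpha)$-smooth. Write $S_t=\sum_{s\le t}G_s$. Von Neumann's trace inequality shows that $W_t=\nabla P(-\eta S_{t-1})$, so
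$$P(-\eta S_t)\le P(-\eta S_{t-1})-\eta\langle G_t,W_t\rangle+\frac{63\eta^2}{2\alpha}.$$
Also $P(-\eta S_T)-P(0)\ge\eta\,h(S_T)-D$. Summing over $t$ bounds the regret by $D/\eta+63\eta T/(2\alpha)$. ∎

For a fixed gradient ball, let $\mathrm{Rate}$ be the optimal asymptotic coefficient of $\sqrt T$ in the vector game. Gatmiry et al. (2024) prove that there is a regularizer on $\mathcal K$ with $\alpha=1$ and range $O(\mathrm{Rate}^2)$, with a universal constant. Averaging it over signed permutations makes it symmetric. The matrix game contains the vector game, so with this input Algorithm 1 attains the optimal matrix rate up to a universal constant.

As an illustration, we lift the hypentropy. The proof is a calculation about vectors only, and the bound involves neither $m$ nor $n$.

**Corollary 13.** *Let $1\le k\le r$. Let the decisions have spectral norm at most $1$ and trace norm at most $k$. Let the gradients have spectral norm at most $1$ and squared Frobenius norm at most $r$. Then Algorithm 1, with a hypentropy regularizer, has regret at most $16k\sqrt{T\log(3r/k)}$.*

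*Proof.* Let $\beta=k/r$. On $\mathcal K=\{\|u\|_\infty\le1,\ \|u\|_1\le k\}$ take
$$R(u)=\sum_i\Big(u_i\,\mathrm{arcsinh}(u_i/\beta)-\sqrt{u_i^2+\beta^2}\Big),$$
and put $R=\infty$ elsewhere. We may take $D=k\log(3r/k)$, since $R-R(0)\le k\,\mathrm{arcsinh}(1/\beta)$ on $\mathcal K$. If $\|g\|_\infty\le1$ and $\|g\|_2^2\le r$, then Cauchy–Schwarz gives
$$\langle g,v\rangle^2\le\Big(\sum_ig_i^2\sqrt{u_i^2+\beta^2}\Big)\nabla^2R(u)[v,v]\le(k+\beta r)\,\nabla^2R(u)[v,v].$$
Thus $\alpha=1/(2k)$ with respect to the norm dual to the gradient ball, and Theorem 12 applies. ∎

## 6 Discussion

For unitarily invariant norms, noncommutativity costs an online learner at most a constant factor. Regret bounds, and rules for tuning parameters such as the $\beta$ of the hypentropy, can therefore be worked out for vectors and carried over by Theorem 4. Theorem 1 also applies outside learning. Taking $\psi$ to be a power of a norm, or $(\|\cdot\|-a)_+$, transfers moment and tail bounds that depend monotonically on the sorted magnitudes of the steps.

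We have not optimized the constants, but $C$ cannot be $1$. For $n=1$ and $\mathcal K=\mathcal L_t=[-1,1]$, the vector game has the classical value $\mathbb E|\sum_t\varepsilon_t|\sim\sqrt{2T/\pi}$. For $m=2$, randomly signed unit steps orthogonal to the current sum force regret $\sqrt T$.

Three questions remain open here. The first is whether the lunch stays free for sets that lack sign symmetry, such as sets of positive semidefinite losses. The second is whether every self-tuning bound transfers when $\mathcal L_t$ is revealed only after the learner moves. The third is whether an efficient learner can match Theorem 4 at every horizon, as Algorithm 1 is shown to be optimal only in the coefficient of $\sqrt T$.

## Appendix A: From Martingales to Learners

We include the symmetrization argument of Rakhlin et al. (2010), in the form needed above.

**Lemma 14.** *Let $B$ be a bound. Suppose every labeled matrix tree satisfies $\mathbb E\,h(S_\varepsilon)\le K\,\mathbb EB$, where $B$ is evaluated on the labels along the path. Then $2KB$ is achievable in the matrix game.*

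*Proof.* Given the first $t$ announced sets, define
$$U_t(S)=\sup\ \mathbb E\Big[h\Big(S+2\sum_{s>t}\varepsilon_sG_s\Big)-2K\,B(\mathcal L_1,\dots,\mathcal L_T)\Big],$$
where the supremum is over labeled trees for the remaining rounds.

If $B(\mathcal L_1,\dots,\mathcal L_t,\{0\},\dots,\{0\})=\infty$, the guarantee is vacuous from then on. Otherwise the zero tree shows that $U_t>-\infty$, while the hypothesis and the monotonicity of $B$ give $U_t(S)\le h(S)$. The function $U_t$ is convex and $1$-Lipschitz with respect to $h$. Also $U_0(0)\le0$ and $U_T(S)=h(S)-2KB$.

Suppose $\mathcal L_t$ has been announced, and let $S$ be the sum of the earlier gradients. Let $\pi$ range over distributions on $\mathcal L_t^{\rm mat}$, and let $G,G'\sim\pi$ be independent. Then
$$\begin{aligned}\min_{W\in\mathcal K^{\rm mat}}\max_{G\in\mathcal L_t^{\rm mat}}\big[\langle G,W\rangle+U_t(S+G)\big]&=\max_\pi\big[\mathbb E\,U_t(S+G)-h(\mathbb EG)\big]&&[\text{minimax theorem}]\\&\le\max_\pi\mathbb E\,U_t(S+G-\mathbb EG)&&[\text{Lipschitz bound}]\\&\le\max_\pi\mathbb E\,U_t(S+G-G')&&[\text{Jensen}]\\&\le\max_{H\in\mathcal L_t^{\rm mat}}\mathbb E_\varepsilon\,U_t(S+2\varepsilon H)\\&\le U_{t-1}(S).\end{aligned}$$
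The fourth line holds because $(G-G')/2$ is symmetrically distributed in $\mathcal L_t^{\rm mat}$.

Let the learner play a minimizer $W_t$ in each round. Summing over $t$ gives $\mathrm{Regret}_T-2KB\le U_0(0)\le0$. ∎
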